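\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\he}{\hat{\varepsilon}}
\newcommand{\bhe}{\hat{\boldsymbol{\varepsilon}}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\gseq}{\hat g^{\mathrm{seq}}}
\newcommand{\grej}{\hat g^{\mathrm{rej}}}
\newcommand{\grand}{\hat g^{\mathrm{rand}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Oracle Inequality for Early Exit with Reject Option:\\
Counterexamples and a Short Proof of a Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

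\begin{document}
\maketitle

\begin{abstract}
The EERO method of Valade, Hebiri and Gay shares a computational budget among the exits of a network by exponential weighting. Its main theorem bounds the resulting risk by that of any affordable head $\ell$ plus $\beta\log(1/\pi^\ell)$, where $\beta$ is the temperature and $\pi$ the prior. We show that this theorem is false as stated, so that no proof at full strength exists. We then prove the same inequality, with no extra term, when the exit is drawn at random from the same weights and the validation sample size $n_2$ satisfies $2n_2\beta^2\ge1$. The proof takes a few lines and needs neither Lagrange multipliers nor a formula for the weights. The condition on the temperature is asymptotically sharp. Under explicit further assumptions, the inequality also holds for the threshold rule defined in the appendix of the original paper, provided that abstentions are not counted as errors.
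\end{abstract}

\section{Introduction}
\label{sec:intro}

A deep network can save computation by answering from an intermediate layer. When several such exits, or heads, are available and the budget is limited, two decisions must be made: how many inputs each head receives, and which ones. The EERO procedure of \citet{eero} makes the first by exponential weighting under a budget constraint, and the second by thresholding confidence scores. Its main guarantee, Theorem~3.9 of that paper, is the oracle inequality
\begin{equation}
\label{eq:OI}
\cR(\hat g)\le\min_{\ell:\ \hat B^\ell\le\bar B}
\left\{\cR(\hat g^\ell)+\beta\log(1/\pi^\ell)\right\}
\tag{OI}
\end{equation}
for $\hat g=\hat g^{\mathrm{EERO}}$. Here $\cR$ is the misclassification risk, $\hat g^\ell$ is the $\ell$-th head, $\hat B^\ell$ is its cost, and $\bar B$ is the budget per input.

The original argument computes the weights from the Karush--Kuhn--Tucker conditions and uses complementary slackness to bound the weighted average of the empirical risks. That part reduces to one line, Equation~\eqref{eq:oneline} below. The passage to \eqref{eq:OI}, however, has two gaps. First, the weighted average is identified with the empirical risk of the classifier, although each head sees a selected part of the data. Second, the expected empirical risk is identified with the true risk, although the weights are fitted on the same sample. Each gap leads to counterexamples.

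\paragraph{Contributions}
Our aim was a simpler proof of the theorem in its original generality. We do not give one, because the statement fails in that generality. We establish the following instead. (i) Inequality \eqref{eq:OI} holds for randomized exits when $2n_2\beta^2\ge1$, for every distribution, family of heads, prior and feasible budget (Theorem~\ref{thm:main}). The proof uses one directional derivative, the bound $\log x\le x-1$, Jensen's inequality and Hoeffding's lemma. (ii) A union bound transfers this result to the threshold rule with abstention, when the scores are informative and the calibration sample is large enough (Theorem~\ref{thm:rej}). (iii) Without further assumptions, \eqref{eq:OI} fails for both versions of EERO found in the original paper, at the temperature used there (Theorem~\ref{thm:counter}). Moreover, the constant in our temperature condition cannot be improved (Proposition~\ref{prop:sharp}).

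Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} gives the framework and the positive results, and Section~\ref{sec:counter} the counterexamples. The proofs are in Appendix~\ref{app:proofs}. They use no result of \citet{eero}.

\section{Related work}
\label{sec:related}

Bounds of the form \eqref{eq:OI} come from the theory of aggregation in regression \citep{LB06,DT08,RT12}, where they hold above a temperature threshold. \citet{HRW26} recently proved such a bound under random design for bounded, Lipschitz and strongly convex losses. These results concern averaged predictions and do not cover the zero-one loss. The description of exponential weights as a penalized minimizer is standard \citep[Section~2.2]{RT12}, and so is its consequence \eqref{eq:oneline}; see \citet[Lemma~3]{HRW26} for the unconstrained case with a uniform prior. The refinement \eqref{eq:firstorder}, which contains the logarithm of the weight of the competing head, is a constrained form of an identity used by \citet{LB06}. The same term appears, and is then discarded, in \citet{eero}.

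Drawing a classifier from exponential weights gives the Gibbs classifier of PAC-Bayesian theory \citep{Catoni07,Alquier24}, which is the work closest to Theorem~\ref{thm:main}. The usual argument combines a change of measure with Hoeffding's lemma, and yields \eqref{eq:OI} with an additional term $1/(8n_2\beta)$. We borrow both steps. What we add is the observation that the log-weight of the competing head can pay for the sampling error, which removes the additional term when $2n_2\beta^2\ge1$. We are not aware of an earlier statement of this fact.

Classification with a reject option goes back to \citet{Chow57}. The rank computation in Proposition~\ref{prop:rank} is classical in conformal prediction \citep{VGS05}. For cascades, \citet{Jit23} showed that deferral based on confidence can perform poorly when the later model is a specialist of a subpopulation. Our first counterexample applies their mechanism to the thresholds selected by EERO.

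\section{Method}
\label{sec:method}

We first recall the setting of \citet{eero}. We then treat the thresholds and the weights separately, and finally combine them.

\subsection{Statistical framework}

Let $(\bX,Y)$ take values in $\mathcal X\times[K]$, where $[K]=\{1,\dots,K\}$. We condition throughout on the sample used to train the network. Thus we are given $M\ge2$ fixed classifiers $\hat g^\ell$, with risks $R^\ell=\Prob(\hat g^\ell(\bX)\ne Y)$, costs $\hat B^\ell>0$ and confidence scores $\hat s^\ell$. In EERO the score is the largest estimated class probability, after the probabilities are perturbed by independent uniform variables on $[0,u]$, with $u=10^{-5}$. We regard these perturbations as part of $\bX$. As in the original paper, each $\hat s^\ell(\bX)$ has a continuous cumulative distribution function (CDF).

Two further i.i.d.\ samples are available, independent of each other and of $(\bX,Y)$. A labeled sample $\cD_{n_2}$ of size $n_2$ gives the empirical risks $\hat R^\ell$. An unlabeled sample $\cD_N$ of size $N$ gives the empirical CDFs $\hat F^\ell$ of the scores. For a classifier $\hat g$ built from these samples, which may return the rejection symbol $\mathfrak R$, we write
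\[
\cR(\hat g)=\Prob\big(\hat g(\bX)\ne Y,\ \hat g(\bX)\ne\mathfrak R\big).
\]
This probability includes the randomness of both samples. It is the usual risk when $\hat g$ never abstains.

Fix $\beta>0$, a budget $\bar B\ge\min_\ell\hat B^\ell$, and a probability vector $\boldsymbol\pi$ with positive entries. EERO takes $\pi^\ell\propto1/\hat B^\ell$. The weight vector $\bhe$ is the minimizer of
\begin{equation}
\label{eq:J}
J(\boldsymbol\varepsilon)=\sum_{\ell=1}^M\varepsilon^\ell
\left(\hat R^\ell+\beta\log\frac{\varepsilon^\ell}{\pi^\ell}\right)
\end{equation}
over the probability vectors with $\sum_\ell\varepsilon^\ell\hat B^\ell\le\bar B$, where $0\log0=0$. It exists and is unique by compactness and strict convexity. We call head $j$ \emph{affordable} if $\hat B^j\le\bar B$, that is, if the vertex $\mathbf e_j$ of the simplex is feasible.

\subsection{Data-driven procedures}

\subsubsection{Exit rules}

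Head $\ell$ \emph{accepts at level} $\alpha\in[0,1]$ on the event
\[
A^\ell(\alpha)=\big\{\hat F^\ell(\hat s^\ell(\bX))\ge1-\alpha\big\}.
\]
The original paper describes its classifier in two different ways. We record both, together with a randomized variant.

\begin{definition}
\label{def:rules}
The weights $\bhe$ define three classifiers.
\begin{itemize}
\item $\gseq$ uses the first head $\ell$ that accepts at level $\min\{1,\sum_{j\le\ell}\he^j+C^\ell/\sqrt N\}$. The corrections $C^\ell$ lie in a fixed interval $[0,C]$ and may depend on $\bhe$. The last head always accepts. This is Algorithm~1 of \citet{eero}.
\item $\grej$ uses the first head $\ell$ that accepts at level $\he^\ell$. This is the formal definition of $\hat g^{\mathrm{EERO}}$ in their appendix. That definition gives no output when every head rejects, and we then return $\mathfrak R$. No other convention gives a smaller risk.
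\item $\grand$ uses head $\ell$ with probability $\he^\ell$, independently of $(\bX,Y)$.
\end{itemize}
\end{definition}

The rule $\grand$ labels every input, and its expected cost is at most $\bar B$. The two other rules depend on the accuracy of the empirical thresholds, which we control as follows.

\begin{proposition}
\label{prop:rank}
Let $\ell\in[M]$, $\alpha\in[0,1]$ and $a=\Prob(A^\ell(\alpha)\mid\cD_N)$. Then
\[
\alpha-\frac{\alpha}{N+1}\le\E a\le\alpha+\frac{1-\alpha}{N+1}
\qquad\text{and}\qquad
\E|a-\alpha|\le\frac1{\sqrt N}.
\]
\end{proposition}

Since the samples are independent, the proposition applies conditionally on $\cD_{n_2}$ to the levels in Definition~\ref{def:rules}.

\subsubsection{Oracle inequality for the weights}

Let $j$ be affordable. The Kullback--Leibler term in \eqref{eq:J} is nonnegative, so
\begin{equation}
\label{eq:oneline}
\sum_\ell\he^\ell\hat R^\ell\le J(\bhe)\le J(\mathbf e_j)=\hat R^j+\beta\log(1/\pi^j).
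\end{equation}
This recovers the valid part of the original proof. To reach the true risks, we differentiate $J$ in the direction of $\mathbf e_j$ instead of evaluating it there. This gains a term $\beta\log\he^j\le-\beta\sum_{\ell\ne j}\he^\ell$, that is, a margin of $\beta$ on every unit of weight placed away from $j$. The margin absorbs the sampling error.

\begin{theorem}
\label{thm:main}
Put $\kappa=\exp\big(\frac1{2n_2\beta^2}-1\big)$. For every affordable head $j$,
\begin{equation}
\label{eq:main}
\cR(\grand)=\E\sum_{\ell=1}^M\he^\ell R^\ell
\le R^j+\beta\log\frac1{\pi^j}+\beta\log\big(\pi^j+\kappa(1-\pi^j)\big).
\end{equation}
In particular, $\grand$ satisfies \eqref{eq:OI} whenever $2n_2\beta^2\ge1$.
\end{theorem}

For the value $\beta=0.04$ used by \citet{eero}, the condition is $n_2\ge313$.

\begin{remark}
\label{rq:cascade}
Routing by confidence can be kept as one of the candidates. Suppose that $\kappa<1$. Let $\hat g^0$ be a classifier built independently of $\cD_{n_2}$, with known average cost at most $\bar B$, such as a threshold cascade fitted on other data. Add it to the list of heads, and take the prior proportional to $(\gamma,\pi^1,\dots,\pi^M)$, where $\gamma=(\kappa^{-1}-1)(1-\max_\ell\pi^\ell)$. By Theorem~\ref{thm:main}, the excess risk of the new randomized rule over an affordable head $j\ge1$ is at most
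\[
\beta\log\frac{\pi^j+\kappa(1+\gamma-\pi^j)}{\pi^j}\le\beta\log\frac1{\pi^j}.
\]
So this rule satisfies \eqref{eq:OI} with the original prior. By the same theorem, its risk is also at most $\cR(\hat g^0)+\beta\log(1+\kappa/\gamma)$.
\end{remark}

\subsubsection{Threshold rule with abstention}

We call the scores \emph{informative} if thresholding never increases the error rate of a head:
\begin{equation}
\label{eq:informative}
\Prob\big(\hat g^\ell(\bX)\ne Y,\ \hat s^\ell(\bX)\ge t\big)\le R^\ell\,\Prob\big(\hat s^\ell(\bX)\ge t\big)
\qquad\text{for all }\ell\text{ and }t.
\end{equation}
This holds, for example, when the conditional error probability of each head is a nonincreasing function of its score.

\begin{theorem}
\label{thm:rej}
If the scores are informative, then
\[
\cR(\grej)\le\cR(\grand)+\frac{M-1}{N+1}.
\]
If in addition $\beta(1-\kappa)(1-\max_\ell\pi^\ell)\ge(M-1)/(N+1)$, then $\grej$ satisfies \eqref{eq:OI}.
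\end{theorem}

The ImageNet experiment of \citet{eero} has $\beta=0.04$ and $N=5000$, and its table of weights lists $M=21$ heads with $\max_\ell\pi^\ell=0.46$. For these values the numerical condition holds once $n_2\ge400$. Note that the theorem controls wrong labels only. The rule $\grej$ may abstain on a substantial share of the inputs, and the theorem says nothing about $\gseq$.

\section{Counterexamples}
\label{sec:counter}

We now examine the two gaps described in the introduction. All examples have two classes, two affordable heads and the original prior $\pi^\ell\propto1/\hat B^\ell$.

\subsection{Routing by confidence}

\begin{theorem}
\label{thm:counter}
Let $\hat B^1=12$ and $\hat B^2=\bar B=13$, so that $\boldsymbol\pi=(13/25,12/25)$. Let $0\le u<1/100$, and put
\[
\eta=\frac1{50}+\frac1{4\beta\sqrt{n_2}}+\frac{C+1}{\sqrt N}.
\]
\begin{enumerate}
\item[(i)] There are a distribution and two heads with informative scores such that $R^1=R^2=0.215$ and, for all $\beta,n_2,N$, we have $\cR(\gseq)\ge0.315-\eta/5$.
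\item[(ii)] There are a distribution and two heads such that $R^1=R^2=1/2$ and, for all $\beta,n_2,N$, we have $\cR(\grej)\ge1-2\eta$.
\end{enumerate}
\end{theorem}

Take $\beta=0.04$, $n_2=N=5000$ and $C=3$, which covers the corrections considered in the original paper. Then $\eta<0.165$ and $\beta\log(1/\pi^1)<0.027$, so \eqref{eq:OI} fails in both cases:
\begin{center}
\begin{tabular}{lcc}
\hline
Classifier & Right-hand side of \eqref{eq:OI} & Actual risk\\
\hline
$\gseq$ in example (i) & $<0.242$ & $>0.282$\\
$\grej$ in example (ii) & $<0.527$ & $>0.670$\\
\hline
\end{tabular}
\end{center}
More data do not help. If $\beta=1/\sqrt{n_2}$ and $n_2,N\to\infty$, the remainder in \eqref{eq:OI} tends to zero, whereas the excess risk in (i) has lower limit at least $0.046$. Miscalibration is not the cause in (i) either: each head there reports the exact conditional law of the label given the features it uses.

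\subsection{Low temperatures}

Randomizing the exit closes the first gap. The second one still forces a condition on $\beta$, and the constant in Theorem~\ref{thm:main} is the best possible.

\begin{proposition}
\label{prop:sharp}
Let $0<c<1/\sqrt2$ and $\beta=c/\sqrt{n_2}$. For every sufficiently large $n_2$, there is a problem with two heads on which $\grand$ violates \eqref{eq:OI}.
\end{proposition}

\section{Conclusion}

The oracle inequality stated for EERO fails for its threshold classifiers in general. It holds for the underlying weights when $2n_2\beta^2\ge1$, and the proof uses only two properties of the budget constraint: it is convex, and it admits the competing head. This gives the announced bound for randomized exits and, under the assumptions of Theorem~\ref{thm:rej}, for the threshold rule with abstention. A cascade that labels every input needs assumptions on the joint behavior of its heads, or a safeguard such as that of Remark~\ref{rq:cascade}.

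\begin{thebibliography}{99}

\bibitem[Alquier(2024)]{Alquier24}
P.~Alquier. User-friendly introduction to PAC-Bayes bounds. \emph{Foundations and Trends in Machine Learning}, 17(2):174--303, 2024.

\bibitem[Catoni(2007)]{Catoni07}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem[Chow(1957)]{Chow57}
C.~K. Chow. An optimum character recognition system using decision functions. \emph{IRE Transactions on Electronic Computers}, EC-6(4):247--254, 1957.

\bibitem[Dalalyan and Tsybakov(2008)]{DT08}
A.~Dalalyan and A.~B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning}, 72:39--61, 2008.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

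\bibitem[H{\o}gsgaard et~al.(2026)]{HRW26}
M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.

\bibitem[Jitkrittum et~al.(2023)]{Jit23}
W.~Jitkrittum, N.~Gupta, A.~K. Menon, H.~Narasimhan, A.~S. Rawat, and S.~Kumar. When does confidence-based cascade deferral suffice? In \emph{NeurIPS}, 2023. arXiv:2307.02764.

\bibitem[Leung and Barron(2006)]{LB06}
G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory}, 52(8):3396--3410, 2006.

\bibitem[Rigollet and Tsybakov(2012)]{RT12}
P.~Rigollet and A.~B. Tsybakov. Sparse estimation by exponential weighting. \emph{Statistical Science}, 27(4):558--575, 2012.

\bibitem[Valade et~al.(2025)]{eero}
F.~Valade, M.~Hebiri, and P.~Gay. EERO: Early exit with reject option for efficient classification with limited budget. In \emph{UAI}, 2025. arXiv:2402.03779.

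\bibitem[Vovk et~al.(2005)]{VGS05}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\end{thebibliography}

\appendix
\section*{Supplementary Material}
\section{Proofs}
\label{app:proofs}

The proofs follow the order of the statements. That of Theorem~\ref{thm:main} is independent of the others. We use Hoeffding's lemma \citep{Hoeffding63}: a centered random variable $\xi$ with values in an interval of length $b$ satisfies $\E e^\xi\le e^{b^2/8}$.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
If $\alpha=1$, then $a=1$. Otherwise let $k=\lceil N(1-\alpha)\rceil\in[N]$. The head accepts exactly when its score is at least the $k$-th smallest calibration score. Since the score has a continuous CDF, $1-a$ is distributed as the $k$-th smallest of $N$ independent uniform variables. This Beta$(k,N+1-k)$ variable has mean $k/(N+1)$ and variance at most $1/(4N)$. Hence $\E a=(\lfloor N\alpha\rfloor+1)/(N+1)$, which gives the first claim. The second follows from
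\[
\E|a-\alpha|\le\frac1{N+1}+\frac1{2\sqrt N}\le\frac1{\sqrt N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The equality in \eqref{eq:main} holds because the exit is independent of $(\bX,Y)$. The segment from $\bhe$ to $\mathbf e_j$ is feasible, so the right derivative of $t\mapsto J((1-t)\bhe+t\mathbf e_j)$ at $0$ is nonnegative. It would be $-\infty$ if $\he^j=0$. Hence $\he^j>0$, and computing the derivative gives
\begin{equation}
\label{eq:firstorder}
J(\bhe)\le\hat R^j+\beta\log(\he^j/\pi^j).
\end{equation}
Put $Z^\ell=\big[(R^\ell-R^j)-(\hat R^\ell-\hat R^j)\big]/\beta$, so that $Z^j=0$. Omitting terms of weight zero from the weighted sums, we have
\begin{align*}
\frac1\beta\Big(\sum_\ell\he^\ell R^\ell-R^j\Big)-\log\frac1{\pi^j}
&\le\sum_\ell\he^\ell\log\frac{\pi^\ell e^{Z^\ell}}{\he^\ell}+\log\he^j
&&\text{by \eqref{eq:firstorder}}\\
&\le\sum_\ell\he^\ell\log\frac{\pi^\ell e^{Z^\ell-\one{\ell\ne j}}}{\he^\ell}
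&&\text{as }\log\he^j\le\he^j-1=-\sum_{\ell\ne j}\he^\ell\\
&\le\log\Big(\pi^j+\sum_{\ell\ne j}\pi^\ell e^{Z^\ell-1}\Big)
&&\text{by Jensen's inequality.}
\end{align*}
Each $Z^\ell$ is a sum of $n_2$ independent centered variables, each lying in an interval of length $2/(n_2\beta)$. Hoeffding's lemma thus gives $\E e^{Z^\ell-1}\le\kappa$. By Jensen's inequality, the last line has expectation at most $\log(\pi^j+\kappa(1-\pi^j))$, which proves \eqref{eq:main}. If $2n_2\beta^2\ge1$, then $\kappa\le1$ and this logarithm is nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rej}]
If $\grej$ returns a wrong label, then some head both accepts and errs. Given the two samples, the event $A^\ell(\he^\ell)$ has the form $\{\hat s^\ell(\bX)\ge t\}$, possibly with $t=-\infty$. Let $a^\ell$ be its conditional probability. The union bound, \eqref{eq:informative} and Proposition~\ref{prop:rank} give
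\[
\cR(\grej)\le\E\sum_\ell R^\ell a^\ell
\le\E\sum_\ell R^\ell\Big(\he^\ell+\frac{1-\he^\ell}{N+1}\Big)
\le\cR(\grand)+\frac{M-1}{N+1}.
\]
The last term of \eqref{eq:main} is at most $-\beta(1-\kappa)(1-\pi^j)$, since $\log x\le x-1$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We start with an estimate that holds whenever $R^1=R^2$. Every probability vector meets the budget, so minimizing \eqref{eq:J} in one variable gives
\begin{equation}
\label{eq:logistic}
\he^1=\sigma\Big(\log\frac{\pi^1}{\pi^2}+\frac{\hat R^2-\hat R^1}{\beta}\Big),
\qquad\sigma(z)=\frac1{1+e^{-z}}.
\end{equation}
The function $\sigma$ is $1/4$-Lipschitz, and $\hat R^2-\hat R^1$ is centered with variance at most $1/n_2$. Therefore $\E|\he^\ell-1/2|\le1/50+1/(4\beta\sqrt{n_2})$ for $\ell=1,2$. Let $A^\ell$ be the acceptance event of head $\ell$ at a level determined by $\bhe$ and within $C/\sqrt N$ of $\he^\ell$. Let $a^\ell$ be its probability given the two samples. Proposition~\ref{prop:rank} yields
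\begin{equation}
\label{eq:half}
\E|a^\ell-1/2|\le\eta.
\end{equation}
This covers the first head of $\gseq$ and both heads of $\grej$. In both examples, $V$ is uniform on $[0,1]\cup[2,3]$ and $H=\{V\le1\}$, so that $\Prob(H)=1/2$.

\medskip\noindent(i) Define
\[
r_1=\frac{20+V}{100},\qquad
r_2=\begin{cases}r_1-1/5&\text{on }H,\\ r_1+1/5&\text{on }H^c.\end{cases}
\]
Both variables lie in $[0,0.43]$ and have mean $0.215$. Let $Y$ be uniform on $\{1,2\}$ and independent of $V$. Given $(V,Y)$, draw $W_1,W_2\in\{1,2\}$ independently, with $W_\ell\ne Y$ with probability $r_\ell$. The features are $(V,W_1,W_2)$. Head $\ell$ assigns probability $1-r_\ell$ to the label $W_\ell$ and $r_\ell$ to the other label. This is the conditional law of $Y$ given $(V,W_\ell)$.

The perturbations are too small to change the prediction $W_\ell$, so $R^1=R^2=0.215$. The score is $1-r_\ell$ plus a uniform variable on $[0,u]$ that is independent of $(V,W_1,W_2,Y)$. Thus $\Prob(\hat s^\ell(\bX)\ge t\mid r_\ell)$ is nonincreasing in $r_\ell$. Its covariance with $r_\ell$ is therefore nonpositive, which is \eqref{eq:informative}.

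The first score is at least $0.79$ on $H$ and less than $0.79$ on $H^c$. Hence, given the samples, $A^1$ either contains $H$ or is contained in it. The second head takes every remaining input, so the conditional risk of $\gseq$ is
\[
R^2+\E\big[(r_1-r_2)\mathbf 1_{A^1}\mid\cD_{n_2},\cD_N\big]
=0.215+\tfrac15\min\{a^1,1-a^1\}
=0.315-\tfrac15\,|a^1-\tfrac12|.
\]
Taking expectations and using \eqref{eq:half} proves (i).

\medskip\noindent(ii) Let the feature be $V$, and let $Y=1$ always. Head $1$ predicts $2$ on $H$ and $1$ on $H^c$, and assigns probability $0.8-V/100$ to its prediction. Head $2$ predicts $1$ on $H$ and $2$ on $H^c$, and assigns probability $0.8+V/100$ to its prediction. Both risks equal $1/2$.

As above, given the samples, the events $A^1$ and $H$ are nested, and so are $A^2$ and $H^c$. The symmetric differences $A^1\triangle H$ and $A^2\triangle H^c$ therefore have conditional probabilities $|a^1-1/2|$ and $|a^2-1/2|$. Outside their union, $\grej$ uses head $1$ on $H$ and head $2$ on $H^c$, and so returns the wrong label. Now \eqref{eq:half} gives $\cR(\grej)\ge1-2\eta$.
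\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $n=n_2$. Let $\hat g^1\equiv1$, $\hat g^2\equiv2$ and $\Prob(Y=1)=(1+\beta)/2$, so that $R^2-R^1=\beta$. For $0<\delta<1/2$, take costs $(\delta,1-\delta)$ and budget $1$. The prior is then $(1-\delta,\delta)$, and the budget constraint is void. Put $Q=\exp(-(\hat R^2-\hat R^1)/\beta)$. Formula \eqref{eq:logistic} gives $\he^2=\delta Q/(1-\delta+\delta Q)$. For fixed $n$ the variable $Q$ takes finitely many values, so
\[
\frac{\cR(\grand)-R^1}{\beta\log(1/\pi^1)}
=\frac{\E\he^2}{-\log(1-\delta)}\longrightarrow\E Q
\qquad\text{as }\delta\to0.
\]
The difference $\hat R^2-\hat R^1$ is an average of $n$ independent signs with mean $\beta$. With $t=1/(n\beta)=1/(c\sqrt n)$, we obtain
\[
\E Q=(\cosh t-\beta\sinh t)^n
=\Big(1+\frac1n\Big(\frac1{2c^2}-1\Big)+O(n^{-2})\Big)^n
\longrightarrow\exp\Big(\frac1{2c^2}-1\Big)>1
\qquad\text{as }n\to\infty.
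\]
For every large $n$, we can therefore choose $\delta$ so that the ratio above exceeds $1$. This violates \eqref{eq:OI}.
\end{proof}

\end{document}
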